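\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\sleq}{\sqsubseteq}
\newcommand{\eps}{\varepsilon}

\title{Restricted Information Orders Given by $n-1$ Affine Pairs:\\
A Short Proof of the Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Van de Wetering classified the restricted information orders on decreasing
distributions on $n$ points that are given by $n-1$ pairs of affine functions.
This paper gives a short, self-contained proof of that theorem. Section 1 fixes
the definitions. In Section 2 we obtain each inequality of such an order from a
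single pair of test distributions, and prove the converse by embedding the order
in $[0,\infty]^{n-1}$. In Section 3 we shorten the proof of his result that the
maximum eigenvalue order on finite-dimensional density operators is a domain.
\end{abstract}

\section*{Introduction}

To say that one state of knowledge is more informative than another is to put an
order on states. For probability distributions, a well-known example is the
Bayesian order of Coecke and Martin \cite{CM}. How much freedom remains if we keep
only its basic properties?

Van de Wetering \cite{thesis} collected these properties in the notion of a
\emph{restricted information order}. His main theorem lists all such orders on
decreasing distributions on $n$ points that are given by $n-1$ inequalities
$f(x)g(y)\le f(y)g(x)$ with $f$ and $g$ affine. They form a family $\sleq_A$ with
$(n-1)(n-2)/2$ real parameters. This is Theorem \ref{thm:main} below.

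The only earlier proof we know of is in that thesis. That every such order is a
$\sleq_A$ is sketched in its Section 2.5.2 and worked out in its appendix, by
eliminating coefficients one at a time. Both versions assume that each inequality
enforces one of the $n-1$ degeneracy conditions on its own. For the converse,
antisymmetry is reached in Sections 2.5.4 and 2.5.5 by differentiating with
respect to the parameters and constructing a strictly monotone function.

Here the elimination is replaced by one substitution (Lemma \ref{lem:row}), which
also removes the need for that assumption. The differentiation is replaced by the
fact that a triangular system has one solution (Lemma \ref{lem:ratio}). The whole
proof is in Sections \ref{sec:gaps} and \ref{sec:class}, and it uses no outside
result. The rest of Section 2 treats consequences and limits of the theorem.
Section 3, on density operators, is independent of Section 2. Earlier ideas are
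credited where they appear.

\section{Orders}

\subsection{Restricted information orders}

Let $\Delta^n$ be the set of probability distributions on $n$ points and let
\[
 \Lambda^n=\{x\in\Delta^n\;;\;x_1\ge\dots\ge x_n\}.
\]
For $k\le n$ we regard $\Delta^k$ and $\Lambda^k$ as subsets of $\Delta^n$ and
$\Lambda^n$ by appending zeroes. The uniform distribution on the first $k$ points
is $\bot_k$. As in \cite{thesis}, the classification takes place on $\Lambda^n$.
We return to $\Delta^n$ in Section \ref{sec:delta}.

\begin{definition}
A \emph{restricted information order} (RIO) on $\Lambda^n$ is a partial order
$\sleq$ with the following properties.
\begin{itemize}
\item[(M)] \emph{Mixing.} If $x\sleq y$ and $0\le t\le1$, then
$x\sleq(1-t)x+ty\sleq y$.
\item[(E)] \emph{Extremes.} For each $k\le n$ the least element of $\Lambda^k$ is
$\bot_k$, and its greatest element is $\bot_1$.
\item[(D)] \emph{Degeneracy.} If $x\sleq y$ and $y_i=y_j\ne0$, then
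$x_i=x_j\ne0$.
\end{itemize}
\end{definition}

We allow $i=j$ in (D). The classification does not depend on this convention,
since its proof uses only the case $j=i+1$ as a hypothesis.

\subsection{Domains}

The following notions are not needed for the classification. A nonempty subset of
a poset is \emph{directed} if any two of its elements have an upper bound in it.
We write $x\ll y$ if every directed set that has a join above $y$ contains an
element above $x$. A poset is a \emph{domain} if every directed set has a join
and, for each $y$, the set $\{x\;;\;x\ll y\}$ is directed with join $y$.

\section{Orders on distributions}

Throughout this section $n\ge2$.

\subsection{Affine functions and gaps}\label{sec:gaps}

\begin{definition}
The \emph{form} of a pair $(f,g)$ of affine functions on $\Lambda^n$ is
\[
 H(x,y)=f(x)g(y)-f(y)g(x).
\]
A relation $\sleq$ is \emph{given by} a family of affine pairs if $x\sleq y$ holds
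exactly when $H(x,y)\le0$ for all their forms $H$.
\end{definition}

\begin{definition}
An array of real numbers $A=(A^k_j)$, with $k\ge1$ and $k+2\le j\le n$, is
\emph{admissible} if
\[
 c_{kl}:=1+\sum_{j=k+2}^{l}A^k_j>0\qquad(1\le k<l\le n).
\]
For such $A$ put $g_k(x)=x_{k+1}+\sum_{j=k+2}^nA^k_jx_j$ and define
\begin{equation}\label{eq:A}
 x\sleq_Ay\iff(x_k-x_{k+1})\,g_k(y)\le(y_k-y_{k+1})\,g_k(x)
 \quad\text{for all }1\le k<n.
\end{equation}
\end{definition}

The choice $A=0$ gives the Bayesian order.

We describe $x,y\in\Lambda^n$ by their \emph{gaps}
\[
 a_i=x_i-x_{i+1},\qquad b_i=y_i-y_{i+1}\qquad(1\le i\le n),
\]
where $x_{n+1}=y_{n+1}=0$. The gaps are nonnegative and $x=\sum_i i\,a_i\bot_i$.
Substituting $x_j=a_j+\dots+a_n$ gives
\begin{equation}\label{eq:g}
 g_k(x)=\sum_{l>k}c_{kl}\,a_l.
\end{equation}
So the admissible $g_k$ are exactly the combinations of $a_{k+1},\dots,a_n$ with
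strictly positive coefficients, the first of which is $1$.

An affine function on $\Lambda^n$ extends to a linear function on $\mathbb R^n$,
because $\sum_ix_i=1$. Every form thus extends to an antisymmetric bilinear form,
and
\begin{equation}\label{eq:H}
 H(x,y)=\sum_{i<j}h_{ij}\,(a_ib_j-a_jb_i),\qquad h_{ij}=ij\,H(\bot_i,\bot_j).
\end{equation}
If $H$ is one of the forms of a RIO, then
\begin{equation}\label{eq:pos}
 h_{ij}\ge0\qquad(i<j),
\end{equation}
because $\bot_j\sleq\bot_i$ by (E). Up to scaling, \eqref{eq:H} and
\eqref{eq:pos} are also the starting point of the sketch in
\cite[Section 2.5.2]{thesis}.

We call $(h_{kj})_{j>k}$ the $k$th \emph{row} of $H$. Positive rescaling of $x$ or
$y$ does not change the sign of $H(x,y)$. We may therefore specify a distribution
by any nonzero vector of nonnegative gaps, without normalising it.

\subsection{Classification}\label{sec:class}

The idea is to violate (D) at position $k$ so slightly that only the $k$th row can
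detect it. Away from $k$ we let $a_i/b_i$ increase with $i$, which makes the
brackets in \eqref{eq:H} negative. This last device is familiar from the
likelihood ratio order \cite{SY}.

\begin{lemma}\label{lem:row}
Let a RIO on $\Lambda^n$ be given by finitely many affine pairs, and let
$1\le k<n$. Then one of its forms has the $k$th row as its only nonzero row.
\end{lemma}

\begin{proof}
For $0<\eps\le1$ let $x$ and $y$ have the gaps
\[
\begin{array}{c|ccc}
 & i<k & i=k & i>k\\ \hline
 a_i & i & \eps^2 & i\eps\\
 b_i & 1 & 0 & \eps
\end{array}
\]
Then $y_k=y_{k+1}\ne0$ and $x_k\ne x_{k+1}$, so $x\not\sleq y$ by (D). For $i<j$
we have
\[
 a_ib_j-a_jb_i=
 \begin{cases}
  \eps^3 & \text{if }i=k,\\
  -\eps^2 & \text{if }j=k,\\
  (i-j)\,b_ib_j\le-\eps^2 & \text{otherwise.}
 \end{cases}
\]
For each form $H$, let $R_H$ be the sum of its $k$th row and $S_H$ the sum of all
its other rows. By \eqref{eq:H} and \eqref{eq:pos},
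\[
 H(x,y)\le\eps^2\,(\eps R_H-S_H).
\]
There are finitely many forms, so we can choose $\eps$ such that $\eps R_H\le S_H$
whenever $S_H>0$. Since $x\not\sleq y$, some form has $H(x,y)>0$. That form has
$S_H=0$ and $R_H>0$.
\end{proof}

For the converse, fix an admissible $A$ and let $s(x)$ be the number of nonzero
coordinates of $x$. Then $a_{s(x)}$ is the last nonzero gap. By \eqref{eq:g},
$g_k(x)$ is positive for $k<s(x)$ and zero otherwise. Define
$\varphi:\Lambda^n\to[0,\infty]^{n-1}$ by
\[
 \varphi_k(x)=
 \begin{cases}
  a_k/g_k(x) & \text{if }k<s(x),\\
  \infty & \text{if }k\ge s(x).
 \end{cases}
\]
These ratios are the feature vector of \cite{entail}. What we add is that reading
$0/0$ as $\infty$ makes them describe the order on the boundary as well.

\begin{lemma}\label{lem:ratio}
The map $\varphi$ is injective, and $x\sleq_Ay$ if and only if
$\varphi(x)\le\varphi(y)$ coordinatewise. In that case $s(y)\le s(x)$.
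\end{lemma}

\begin{proof}
The vector $\varphi(x)$ has $s(x)-1$ finite entries, so it determines $s=s(x)$.
The equations
\[
 a_k=\varphi_k(x)\sum_{l>k}c_{kl}\,a_l\qquad(k=s-1,\dots,1)
\]
then determine the gaps as multiples of $a_s$, and normalisation fixes $a_s$.

If $s(x)<s(y)$, both comparisons fail at $k=s(x)$, where
$a_kg_k(y)>0=b_kg_k(x)$ and $\varphi_k(x)=\infty>\varphi_k(y)$. Now let
$s(y)\le s(x)$. For $k<s(y)$ the two $k$th comparisons are equivalent, by division
by $g_k(x)g_k(y)>0$. For $k\ge s(y)$ both hold, since $g_k(y)=0$ and
$\varphi_k(y)=\infty$.
\end{proof}

\begin{theorem}[van de Wetering]\label{thm:main}
The restricted information orders on $\Lambda^n$ given by $n-1$ affine pairs are
exactly the relations $\sleq_A$ with $A$ admissible. No restricted information
order on $\Lambda^n$ is given by fewer affine pairs.
\end{theorem}

\begin{proof}
Let $\sleq$ be a RIO given by at most $n-1$ affine pairs. Lemma \ref{lem:row}
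provides forms $H_1,\dots,H_{n-1}$, where the only nonzero row of $H_k$ is its
$k$th row $(h_{kl})_{l>k}$. These forms are distinct, so there are exactly $n-1$
pairs and no other forms. By \eqref{eq:H},
\[
 H_k(x,y)=a_k\sum_{l>k}h_{kl}\,b_l-b_k\sum_{l>k}h_{kl}\,a_l.
\]
For $l>k$, (E) and antisymmetry give $\bot_k\not\sleq\bot_l$. Every form other
than $H_k$ vanishes at $(\bot_k,\bot_l)$, so $h_{kl}>0$. Dividing $H_k$ by
$h_{k,k+1}$ and comparing with \eqref{eq:g} shows that $\sleq$ is $\sleq_A$ for an
admissible $A$.

Conversely, let $A$ be admissible. Then $\sleq_A$ is given by $n-1$ affine pairs,
and it is a partial order by Lemma \ref{lem:ratio}. We check the three properties.
\begin{itemize}
\item[(M)] For $z=(1-t)x+ty$, every form satisfies $H(x,z)=tH(x,y)$ and
$H(z,y)=(1-t)H(x,y)$.
\item[(E)] The vector $\varphi(\bot_k)$ has entry $0$ in positions $i<k$ and entry
$\infty$ in positions $i\ge k$. Every $y\in\Lambda^k$ has $\varphi_i(y)=\infty$
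for $i\ge k$, so $\varphi(\bot_k)\le\varphi(y)\le\varphi(\bot_1)$.
\item[(D)] Let $x\sleq_Ay$ and $y_i=y_j\ne0$ with $i\le j$. Then
$j\le s(y)\le s(x)$, so $x_j\ne0$. For $i\le k<j$ we have
$\varphi_k(x)\le\varphi_k(y)=0$, so $a_k=0$. Hence $x_i=x_j$.\qedhere
\end{itemize}
\end{proof}

This completes the proof of the classification.

\subsection{From sorted distributions to all distributions}\label{sec:delta}

A RIO on $\Delta^n$ is a permutation invariant partial order satisfying (M), (D)
and the following version of (E): in each $\Delta^k$, the element $\bot_k$ is
least, the pure distributions are maximal, and every element lies below a pure
one. The correspondence below is from \cite[Section 2.4]{thesis}. We include a
proof so that Theorem \ref{thm:main} can be read on either space.

\begin{lemma}
Restriction is a bijection from the RIOs on $\Delta^n$ to the RIOs on $\Lambda^n$.
Its inverse declares $x\sleq y$ when some permutation $\sigma$ satisfies
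$\sigma x,\sigma y\in\Lambda^n$ and $\sigma x\sleq\sigma y$.
\end{lemma}

\begin{proof}
Call $(i,j)$ an \emph{inversion} of $(x,y)$ if $x_i>x_j$ and $y_i<y_j$. One
permutation sorts both $x$ and $y$ exactly when there is no inversion: in that
case any permutation sorting $x+y$ will do.

Take a RIO on $\Delta^n$ and let $x\sleq y$. An inversion would give a point $z$
strictly between $x$ and $y$ with $z_i=z_j>0$, contradicting (M) and (D). So there
is none, and the order is recovered from its restriction by the stated rule. If
$x\in\Lambda^n$ lies below the pure distribution at $i$, the absence of inversions
gives $x_i=x_1$. Swapping $1$ and $i$ then gives $x\sleq\bot_1$. Hence the
restriction is a RIO.

Conversely, extend a RIO on $\Lambda^n$ by the rule. The result is permutation
invariant, and every other required property except transitivity follows directly
by sorting. Let $x\sleq y\sleq z$. The sorted versions of $x$ and $z$ are related,
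so it suffices to exclude an inversion $(i,j)$ of $(x,z)$. Such an inversion would
force $y_i\ge y_j$ and $y_i\le y_j$. Since $z_j\ne0$, (D) gives $y_j\ne0$. A
second use of (D) gives $x_i=x_j$, a contradiction.
\end{proof}

\subsection{A common direction}

The thesis also shows that the orders $\sleq_A$ never rank two distinct
distributions in opposite ways \cite[Section 2.5.5]{thesis}. This too has a direct
proof, which works for any number of affine pairs.

\begin{theorem}
Let $\sleq$ be a RIO on $\Lambda^n$ given by a family of affine pairs. If
$x\sleq y$ and $x\ne y$, then $y_{s(x)}<x_{s(x)}$ and $y_j=0$ for $j>s(x)$.
Consequently no RIO given by affine pairs places $y$ below $x$.
\end{theorem}

\begin{proof}
Let $t=\min\{b_i/a_i\;;\;a_i>0\}$, attained at an index $k\le s(x)$. Since
$a\ne b$ and $\sum_i ia_i=\sum_i ib_i=1$, we have $t<1$. The point
$z=(y-tx)/(1-t)$ lies in $\Lambda^n$, and $x\sleq z$ because
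$H(x,z)=H(x,y)/(1-t)$ for every form. The $k$th gap of $z$ is zero and that of $x$
is not. Hence $z_k=0$, by (D) if $k<n$ and trivially if $k=n$. So $y_j=tx_j$ for
all $j\ge k$, which proves the first claim.

In particular, at the last coordinate where two comparable distributions differ,
the one higher in the order has the smaller entry. This criterion does not depend
on the order, which proves the second claim.
\end{proof}

\subsection{Limits of the theorem}

A classification for arbitrary feature maps is announced without proof in
\cite{entail}, and \cite[Section 2.5.1]{thesis} argues informally that continuous
pairs reduce to affine ones. We make no such claim. In fact ``affine'' cannot be
replaced by ``continuous'' in Theorem \ref{thm:main}.

\begin{example}
Let $n=3$. For $x\ne\bot_1$ let $\psi(x)$ be the unique $u\ge0$ with
$a_1=u^2a_2+ua_3$, and put $\psi(\bot_1)=\infty$. Order $\Lambda^3$ by comparing
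$(\psi,\varphi_2)$ coordinatewise. These two values determine $x$, so this is a
partial order. Properties (E) and (D) hold as before, since $\psi$ equals $0$ or
$\infty$ exactly where $\varphi_1$ does. The sets $\{\psi\le u\}$ and
$\{\psi\ge u\}$ are closed and convex, so $\psi$ is continuous and (M) holds.

We obtain a RIO given by the two continuous pairs $(\arctan\psi,1)$ and
$(a_2,a_3)$. In it, the gap vector $(u,0,1)$ lies below $(v,1,0)$ exactly when
$u^2\le v$. For $\sleq_A$ the condition is $u\le c_{13}v$, so this RIO is none of
the $\sleq_A$.
\end{example}

The map $\varphi$ also shows that a separate statement,
that $(\Lambda^n,\sleq_A)$ is a domain \cite[Section 2.6]{thesis}, fails for
$n\ge3$. The classification does not depend on that statement.

\begin{example}
Let $n\ge3$ and $w_m=(1-\frac1m)\bot_1+\frac1m\bot_n$ for $m\ge1$. Then
\[
 \varphi(w_m)=\bigl(n(m-1)/c_{1n},\,0,\dots,0\bigr).
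\]
This sequence increases, and its only upper bound is the greatest element
$\bot_1$. If $x\ll\bot_2$, then $x$ therefore lies below some $w_m$ as well as
below $\bot_2$. This forces $\varphi(x)=0$, so $x=\bot_n$. Hence $\bot_2$ is not
the join of the elements $x\ll\bot_2$.
\end{example}

\section{Orders on density operators}

\subsection{The maximum eigenvalue order}

Let $DO(n)$ be the set of positive semidefinite complex $n\times n$ matrices of
trace one. In this section $\bot_n=I/n$, and $X\le Y$ means that $Y-X$ is positive
semidefinite. Writing $\rho^+$ for the largest eigenvalue of $\rho$, the
\emph{maximum eigenvalue order} is
\[
 \rho\sleq^+\pi\iff\pi/\pi^+\le\rho/\rho^+.
\]
It is shown to be a domain in \cite[Section 3.3]{thesis} and again in
\cite[Theorem 6]{qpe}. Both proofs use the theory of ordered topological spaces to
pass to sequences, show that the top eigenspaces stabilise, and then make a
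perturbation estimate. We change variables instead. Put
\[
 E(\rho)=I-\rho/\rho^+,\qquad P=\{X\;;\;0\le X\le I,\ \det X=0\}.
\]
Then $E$ is an order isomorphism from $(DO(n),\sleq^+)$ onto $(P,\le)$, with
inverse $X\mapsto(I-X)/\operatorname{Tr}(I-X)$. The set $P$ is closed, and
$cP\subseteq P$ for $0\le c\le1$. This lets us use the usual argument for the
continuity of the cone of positive matrices, a known fact (see Selinger
\cite{Sel}). We give that argument in full.

\begin{lemma}\label{lem:P}
The poset $P$ is a domain, and $X\ll Y$ if and only if $X\le cY$ for some
$0<c<1$.
\end{lemma}

\begin{proof}
Let $D\subseteq P$ be directed, and regard it as a net. For each vector $v$, the
net $(v^\dagger Wv)_{W\in D}$ is increasing and bounded. By polarisation, $D$
converges to a matrix $Z$ with $v^\dagger Zv=\sup_{W\in D}v^\dagger Wv$. Since $P$
is closed, $Z$ lies in $P$ and is the join of $D$.

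Let $0<c<1$. Every $W\in D$ vanishes on $\ker Z$, because $0\le W\le Z$. On
$(\ker Z)^\perp$ the matrices $W-cZ$ converge to the positive definite matrix
$(1-c)Z$. Hence $cZ\le W$ for some $W\in D$. If $X\le cY$ and $Y\le Z$, this gives
$X\le W$. So $X\le cY$ implies $X\ll Y$.

Conversely, the chain $\{cY\;;\;0<c<1\}$ has join $Y$, so every $X\ll Y$ lies below
one of its members. The chain is thus a cofinal subset of $\{X\;;\;X\ll Y\}$, which
is therefore directed with join $Y$.
\end{proof}

\begin{theorem}[van de Wetering]
The poset $(DO(n),\sleq^+)$ is a domain. Moreover:
\begin{enumerate}
\item $(1-t)\bot_n+t\pi\ll\pi$ for all $\pi$ and $0\le t<1$.
\item If $\rho\ll\pi$, then $\ker\rho=\{0\}$.
\item If $\rho\ll\pi$ and $0<t<1$, then $\rho\ll(1-t)\rho+t\pi\ll\pi$.
\end{enumerate}
\end{theorem}

\begin{proof}
The first assertion is Lemma \ref{lem:P}. Let $\rho\sleq^+\pi$, and put
$X=E(\rho)$, $Y=E(\pi)$ and $\zeta=(1-t)\rho+t\pi$. Since $0\le X\le Y$, a nonzero
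vector in $\ker Y$ is a top eigenvector of both $\rho$ and $\pi$. So
$\zeta^+=(1-t)\rho^++t\pi^+$, and
\[
 E(\zeta)=(1-r)X+rY,\qquad r=t\pi^+/\zeta^+.
\]
Here $r<1$ if $t<1$, and $r>0$ if $t>0$. For (1), take $\rho=\bot_n$, so that
$X=0$ and $E(\zeta)=rY$. For (2) and (3), let $X\le cY$ with $0<c<1$. Then
$\rho/\rho^+=I-X\ge(1-c)I$, which proves (2). Finally
\[
 (1-r+r/c)\,X\le E(\zeta)\le\bigl((1-r)c+r\bigr)\,Y.
\]
The first coefficient is greater than $1$ and the second is less than $1$, which
proves (3).
\end{proof}

\section*{Conclusion}

The classification rests on two observations. A small violation of the $k$th
degeneracy condition can only be detected by a form whose sole nonzero row is the
$k$th, so $n-1$ inequalities leave no further choice of shape. The resulting system
is triangular, so its ratios determine the distribution.

Two questions are not addressed here.
\begin{itemize}
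\item Lemma \ref{lem:row} applies to any finite number of affine pairs. Which
families of more than $n-1$ pairs give a restricted information order?
\item Is $\sleq^+$ the only domain among the quantum information orders, as
conjectured in \cite[Section 3.4]{thesis}?
\end{itemize}

\end{document}
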